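# Single-Deviation Stability in Symmetric Additively Separable Hedonic Games Is PLS-Complete for Coalitions of Size at Most Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In symmetric additively separable hedonic games, a partition that is stable against feasible single-agent deviations exists whenever the bounds on coalition sizes can be met. We study the complexity of finding one. Earlier hardness results use coalitions that grow with the instance. We show that finding a Nash-stable, or even an individually stable, partition is PLS-complete for every upper bound $\mu\ge 3$, while $\mu=2$ is easy. With a lower bound $\lambda\ge 2$ and a prescribed number of coalitions, finding a feasible Nash-stable or a feasible contractually Nash-stable partition is PLS-complete for all fixed $\lambda<\mu$. The same holds for feasible individual stability if $\mu=\lambda+1$. If $\lambda=2$ and the number of coalitions is free, all three problems can be solved in polynomial time.

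## 1 Introduction

Suppose that a housing office has to place new residents in flats for at most three people. It has a compatibility score for each pair of residents, and each resident cares about the sum of their scores with their flatmates. The office wants an assignment in which nobody would rather take a vacant bed elsewhere. Such an assignment exists, because every beneficial move raises the total score. Can it be found efficiently?

This is a symmetric additively separable hedonic game (Bogomolnaia and Jackson, 2002) with constrained coalition sizes. Bullinger, Dunajski, Elkind, and Gilboa (2025) study single-agent deviations when all coalitions must have between $\lambda$ and $\mu$ members. They show that most stability notions can fail to exist for general valuations, whereas symmetric valuations guarantee their strongest feasible notion, feasible Nash stability (NS\*). Their proof maximizes social welfare and gives no efficient algorithm.

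Without size bounds, finding a Nash-stable partition of a symmetric game is PLS-complete (Gairing and Savani, 2019). However, that reduction splits all agents into two large coalitions. It says little about flats, offices, or project teams, where an agent has only a handful of partners and a full coalition cannot be joined.

We show that the problem is hard as soon as coalitions of three are allowed. For $\lambda=1$ and every $\mu\ge3$, finding a Nash-stable partition is PLS-complete, and so is finding an individually stable one (Theorem 5.2). Together with two simple algorithms, this classifies the four standard single-deviation concepts in symmetric games for every upper bound.

We then turn to lower bounds $\lambda\ge2$. Here, the algorithms of Bullinger et al. for feasible contractual individual stability take the number of coalitions as part of the input. In that setting, we prove that NS\* and feasible contractual Nash stability are PLS-complete for every fixed pair $2\le\lambda<\mu$. So is feasible individual stability when $\mu=\lambda+1$ (Theorem 5.4). In particular, the problem is hard when the only possible move is from a triple to a pair. For $\lambda=2$, it becomes polynomial-time solvable if we may choose the number of coalitions (Proposition 5.3).

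| Size bounds | Number of coalitions | NS\* | IS\* | CNS\* |
|---|---|---|---|---|
| $\lambda=1$, $\mu=2$ | free | P | P | P |
| $\lambda=1$, $\mu\ge3$ | free | **PLS-complete** | **PLS-complete** | P |
| $\lambda=2<\mu$ | free | P | P | P |
| $2\le\lambda<\mu$ | prescribed | **PLS-complete** | **PLS-complete** if $\mu=\lambda+1$ | **PLS-complete** |

*Table 1: Finding stable partitions in symmetric games. The concepts are defined in Section 3. The case of fixed $3\le\lambda<\mu$ with a free number of coalitions remains open.*

Both hardness theorems rest on one construction. An agent with two partners cannot weigh many pieces of information at once, so we never ask an agent to compare two solutions. Instead, a stable partition records a binary search for the optimal value of a local search problem. Every positive answer is backed by a certificate, and every negative answer must survive an attempt to certify it with a better solution.

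## 2 Related Work

Bogomolnaia and Jackson (2002) proved that symmetric games have Nash-stable partitions. The closest work to ours is by Gairing and Savani (2019). Without size bounds, they show PLS-completeness for Nash and individual stability, and polynomial-time solvability when abandoned agents have a veto. Their reductions start from two-party games and give no constant bound on coalition sizes. Hanaka et al. (2019) obtain PLS-completeness for Nash stability on graphs of maximum degree seven, again with two large coalitions. Manthey et al. (2024) prove PLS-completeness for single-vertex moves between two parts whose sizes differ by one. This corresponds to $\mu=\lambda+1$ with $\lambda$ about half the number of agents.

Upper bounds on coalition sizes have also been studied for welfare maximization and group stability (Levinger et al., 2024; Fioravantes et al., 2025). Fioravantes et al. (2026) and Schierreich and Schlotter (2026) ask whether an individually rational partition with a prescribed number of coalitions exists. The NP-completeness results of Bullinger et al. (2025) also concern existence, so they do not apply when a solution is guaranteed.

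Our construction uses several ideas from the literature on local search. Evaluating a circuit with geometrically decreasing weights, and resetting it before its input changes, goes back to Krentel (1990) and Schäffer and Yannakakis (1991). Light circuits that observe and bias heavier variables appear in Monien and Tscheuschner (2010), Elsässer and Tscheuschner (2011), and Gairing and Savani (2019). Krentel (1988) rewards certified answers to NP queries in lexicographic order. Our contribution is a way to combine these ideas when at most three agents can meet and when moves are restricted by vetoes or lower bounds.

## 3 Preliminaries

We write $[r]=\{1,\dots,r\}$.

### 3.1 Hedonic Games

A *symmetric additively separable hedonic game* (symmetric ASHG) consists of a set $N$ of $n$ agents and an integer valuation $v(x,y)=v(y,x)$, given in binary, for each pair of distinct agents. The *utility* of $x$ in a coalition $C\ni x$ is $\sum_{y\in C\setminus\{x\}}v(x,y)$. The *social welfare* of a partition of $N$ is the sum of all utilities. A *$(\lambda,\mu)$-partition* is a partition whose coalitions all have between $\lambda$ and $\mu$ members.

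### 3.2 Single-Deviation Stability

In a *Nash deviation*, one agent strictly increases their utility by joining another, possibly empty, coalition. The deviation is

- *individual* if no member of the joined coalition values the deviator negatively,
- *contractual* if no member of the abandoned coalition values the deviator positively, and
- *feasible* if it results in a $(\lambda,\mu)$-partition.

Following Bullinger et al. (2025), a $(\lambda,\mu)$-partition is NS\* if it admits no feasible Nash deviation. It is IS\*, CNS\*, or CIS\* if it admits no feasible Nash deviation that is individual, contractual, or both, respectively. Thus NS\* implies IS\* and CNS\*, and each of these implies CIS\*. For $\lambda=1$, an agent may always leave a coalition without violating the bounds, and we omit the star.

### 3.3 Local Search

The class PLS (Johnson et al., 1988) consists of the local search problems in which an initial solution, the value of a solution, and a better neighbor (if there is one) can be computed in polynomial time. A *PLS-reduction* maps instances to instances, and local optima back to local optima, in polynomial time.

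In the problem FLIP, we are given a Boolean circuit computing $f\colon\{0,1\}^m\to\{0,\dots,2^r-1\}$. We seek a string $y$ such that no single bit flip increases $f(y)$. FLIP is PLS-complete (Johnson et al., 1988). We write $\mathrm{next}(y)$ for the first improving neighbor of $y$, or for $y$ itself if there is none.

In a symmetric ASHG, a deviation raises social welfare by twice the deviator's gain. For $\lambda\ge2$, feasible deviations also preserve the number $k$ of coalitions. When $k$ is prescribed, we assume $k\lambda\le n\le k\mu$, so that an initial partition exists. Hence all our search problems belong to PLS.

## 4 Seating Games

In this section, we define an intermediate problem and prove it hard. Section 5 transfers this hardness to hedonic games.

### 4.1 Definition

A *seating game* has a set of *rooms* and a set of *players* with distinct ranks $1,2,\dots$. Player $p$ has *scale* $\eta_p=1024^{\mathrm{rank}(p)}$, and players of higher rank are called *heavier*. The game also specifies the following.

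- Each player $p$ is *admitted* to some rooms, possibly none. For each such room $\rho$, it has an integer *seat value* $a(p,\rho)\ge0$ and is either *patient* in $\rho$ or not. Two players are admitted to at most one common room.
- Some pairs of players with a common room are *compatible* and have an integer *pair value* $b(p,q)=b(q,p)\ge0$. No three players are pairwise compatible.
- Each player has at most two *controllers*. These are heavier players that have no room in common with it. Each player controls at most two players.

A *seating* declares each player *idle*, *parked*, or *seated* in a room to which it is admitted. Players in the same room must be compatible, so a room holds at most two. An idle player has *payoff* $0$. A player $p$ seated in $\rho$ has payoff $a(p,\rho)$ if alone, and $a(p,\rho)+b(p,q)$ if accompanied by $q$. We require that every possible payoff of $p$ lies in $\{0\}\cup[\eta_p,2\eta_p]$.

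A player is *enabled* if none of its controllers is idle, and *disabled* otherwise. It is *stuck* if it is alone in a room in which it is patient. A room is *open* if it is empty or holds a stuck player. A seating is an *equilibrium* if the following hold.

- **(E1)** Idle players are enabled, and parked players are disabled.
- **(E2)** Every seated player that is not stuck is enabled and has positive payoff.
- **(E3)** No player that is idle, or seated and not stuck, can raise its payoff by moving to an open room to which it is admitted and with whose occupant, if any, it is compatible.

Thus a player alone in a room can either be joined or leave, but not both. This mirrors the case $\mu=\lambda+1$, where no coalition can be both joined and abandoned.

### 4.2 Hardness

**Proposition 4.1.** *Given an instance of FLIP, one can construct in polynomial time a seating game from any equilibrium of which a local optimum can be computed in polynomial time. In this game, each player is admitted to at most three rooms, and each room admits at most six players.*

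*Proof.* We construct one formula for each step of a binary search and then turn each formula into a block of players.

**Formulas.** For $c\in\{0,1\}^r$ and $i\in[r]$, let
$$\theta_i(c)=\sum_{j<i}c_j2^{r-j}+2^{r-i}.$$
The standard encoding of circuits gives a CNF formula in variables $c_1,\dots,c_{i-1}$, $y$, and $z$ that is satisfiable for given $c$ and $y$ if and only if $f(y)\ge\theta_i(c)$. In that case, a satisfying $z$ is obtained by evaluating the circuit. By adding tautological clauses, we may assume that each variable $w$ of $y$ and $z$ occurs with both signs.

For each such $w$, each positive occurrence $o$ of $w$, and each negative occurrence $o'$ of $w$, create a variable $x_{o,o'}$. Replace $o$ by $\bigwedge_{o'}x_{o,o'}$ and $o'$ by $\bigwedge_o\neg x_{o,o'}$. Let $X_i$ be the set of these new variables. Also replace each occurrence of a variable $c_j$ by a fresh copy, and let $S_i$ be the set of copies. Write the result as a binary tree $F_i$ of AND and OR nodes. Each literal labels at most one leaf of $F_i$.

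Given an assignment to $X_i$, declare $w$ true if the conjunction replacing some positive occurrence of $w$ is true. Every true conjunction then corresponds to a true literal. Let $\mathrm{dec}_i$ map the assignment to the resulting string $y$. Conversely, let $\mathrm{enc}_i(c,y)$ compute $z$ and give each $x_{o,o'}$ the value of its variable $w$. If the copies in $S_i$ agree with $c$, we obtain:

- **(F1)** If an assignment $\xi$ to $X_i$ satisfies $F_i$, then $f(\mathrm{dec}_i(\xi))\ge\theta_i(c)$.
- **(F2)** If $f(y)\ge\theta_i(c)$, then $\mathrm{enc}_i(c,y)$ satisfies $F_i$.

**Rooms.** Block $i$ has a player for each variable and each node of $F_i$. A variable $x$ has two rooms $R_{x,0}$ and $R_{x,1}$, and sitting in $R_{x,e}$ represents the value $e$. A leaf labeled $x$ *owns* $R_{x,0}$, and a leaf labeled $\neg x$ owns $R_{x,1}$.

An OR node owns two new rooms, each of which is the *base* of one of its children. An AND node owns one new room, which is the base of both its children. We call one of these two children the *leader* and the other the *trailer*. A node is *raised* if it sits in a room that it owns.

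There are four kinds of helper players. Every room $\rho$ has an *usher* $\beta_\rho$. Every room $R_{x,e}$ has an *attractor* $\alpha_{x,e}$ and a *sensor* $\tau_{x,e}$. Every $x\in X_i$ has a *reader* $\sigma_x$. Table 2 lists all admissions and compatible pairs.

| Player | Room | Seat value | Patient | Compatible with (pair value) |
|---|---|---|---|---|
| variable $x$ | $R_{x,0}$, $R_{x,1}$ | $\eta$ | yes | |
| node | each room it owns | $\eta$ | no | |
| non-root, non-trailer node | its base | $\eta+1$ | yes | usher of the base ($0$) |
| trailer | its base | $0$ | no | its leader ($\eta+1$) |
| usher $\beta_\rho$ | $\rho$ | $\eta$ | yes | owner of $\rho$, if any ($\eta$) |
| attractor $\alpha_{x,e}$ | $R_{x,e}$ | $\eta$ | yes | $x$ ($\eta$), usher of $R_{x,e}$ ($0$) |
| sensor $\tau_{x,e}$ | $R_{x,e}$ | $0$ | no | $x$ ($\eta$) |
| reader $\sigma_x$ | $R_{x,1}$ | $0$ | no | $x$ ($\eta$) |

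*Table 2: In each row, $\eta$ is the scale of the player in the first column. Each compatible pair is listed once.*

Within a room, the compatible pairs form a tree. Each helper has only one room, and the compatible pairs without a helper form a matching. Hence no three players are pairwise compatible.

We order the players of all blocks from heaviest to lightest as follows:

1. all variables and non-root nodes, with each leader before its trailer;
2. for $i=1,\dots,r$ in turn, the attractors of $S_i$, then the sensors of $S_i$, then the root of $F_i$;
3. all readers;
4. the attractors of $X_1,\dots,X_r$;
5. the sensors of $X_1,\dots,X_r$;
6. all ushers.

With this order, Table 2 meets the requirement on payoffs.

**Control.** By (E1), a player without rooms is idle exactly when none of its controllers is idle. It therefore acts as a NOR gate, and trees of double negations provide arbitrary fan-out. Consequently, we may let any polynomial-size circuit decide whether a player is enabled, provided that its inputs only record which earlier players are idle.

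To implement this, insert a copying tree directly after each listed player. Insert the gates of a player's negated circuit directly before it, and make the output gate its only controller. Every control relation then involves a player without rooms. Ranks are assigned after these insertions.

Call a player *active* if it is enabled and not idle. By (E1) and (E2), a root, sensor, or reader is active if and only if it is seated. We define the following signals.

- The bit $c_i$ is $1$ if and only if the root of $F_i$ is active.
- The assignment $\xi_i$ gives $x\in X_i$ the value $1$ if and only if $\sigma_x$ is active.
- The string $y^*$ is $\mathrm{dec}_j(\xi_j)$ for the largest $j$ with $c_j=1$. If there is no such $j$, then $y^*=0^m$.
- Each variable $x$ has a *target* $t_x$. For a copy of $c_j$, the target is $c_j$. The targets of $X_i$ are given by $\mathrm{enc}_i(c,\mathrm{next}(y^*))$.
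- Variables in $S_i$ are always *steered*. Variables in $X_i$ are steered if and only if $c_i=0$.
- Block $i$ is *ready* if none of its variables and non-root nodes is idle and no sensor of $S_i$ is active.

Variables and non-root nodes have no controllers, so they are never parked. The other players of block $i$ are enabled exactly in the following cases:

- $\alpha_{x,e}$ if $x$ is steered and $e=t_x$;
- $\tau_{x,e}$ if $x$ is steered and $e\ne t_x$;
- the root if the block is ready;
- the readers if $c_i=1$;
- the ushers if the block is ready, $c_i=0$, and no sensor of $X_i$ is active.

Each condition depends only on earlier players. This completes the construction.

**Correctness.** Fix an equilibrium. We repeatedly use three consequences of (E1) and (E2). A disabled player never shares a room. An enabled player that is not seated is idle. A sensor or reader is seated only together with its variable.

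**Claim 4.2.** *If a steered variable $x$ sits in $R_{x,e}$ with $e\neq t_x$, then $\tau_{x,e}$ sits with it.*

The other players compatible with $x$ in this room are disabled. Without $\tau_{x,e}$, the variable would therefore be stuck and the room open. The sensor would be idle and could move in, contradicting (E3). ◁

**Claim 4.3.** *If $c_i=1$, then $f(\mathrm{dec}_i(\xi_i))\ge\theta_i(c)$.*

The root is raised and the block is ready, so all variables and nodes of the block are seated. By Claim 4.2, the seats of $S_i$ agree with $c$.

For $x\in X_i$, the attractors and sensors are disabled and $\sigma_x$ is enabled. If $x$ sits in $R_{x,1}$, then so does $\sigma_x$, since otherwise it could move in. If $x$ sits in $R_{x,0}$, then $\sigma_x$ is not seated. Thus $\xi_i$ is the assignment represented by the seats.

Every raised node is true under this assignment, by induction on its height. A raised leaf excludes its variable from the room that would falsify it. A raised inner node excludes the children based in its current room. These children are seated elsewhere, so they are raised. Hence the root is true, and (F1) applies. ◁

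**Claim 4.4.** *If $c_i=0$, then block $i$ is ready, its ushers are enabled, and each of its variables $x$ sits in $R_{x,t_x}$.*

If the ushers are enabled, then the block is ready and none of its sensors is active, so Claim 4.2 gives the result. Suppose that they are disabled. Then every seated usher of the block is alone.

We first show, from the root downwards, that every non-root node sits in its base. The root is not raised. Let $\rho$ be a room owned by an inner node that is not raised, and let $g$ be the non-trailer child based in $\rho$.

Suppose that $g$ is not in $\rho$. A trailer would have payoff $0$ there, so $\rho$ is empty or holds only its usher. In both cases, $\rho$ is open. The node $g$ is idle or raised. If it is raised, then it is alone, is not stuck, and has payoff $\eta_g$. Moving to $\rho$ gives it $\eta_g+1$, a contradiction. So $g$ is in $\rho$. If $g$ has a trailer $h$ that is not in $\rho$, then $g$ is stuck. For the same reason as before, $h$ has payoff at most $\eta_h$ and can move in for $\eta_h+1$. So $h$ is in $\rho$ as well.

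Next, suppose that a variable $x$ is not in $\rho=R_{x,t_x}$. No node is raised, so only the usher and the attractor $\alpha$ of $\rho$ can be in $\rho$. The attractor is enabled and compatible with the usher. By (E3), it is in $\rho$, and therefore the usher is not. So $\rho$ is open. By Claim 4.2, $x$ is idle or sits with a sensor $\tau$ in its other room. Its payoff is at most $\eta_x+\eta_\tau<\eta_x+\eta_\alpha$, contradicting (E3).

Thus all variables and non-root nodes are seated, and no sensor of the block is active. But then the ushers are enabled, a contradiction. ◁

**Claim 4.5.** *If $c_i=0$, then the targets do not satisfy $F_i$.*

Claim 4.4 applies. We show by induction on height that every node $g$ that is true under the targets is raised, unless it is a leader sharing its base with its trailer.

First, $g$ owns a room $\rho$ that contains no variable and no child of $g$. For a leaf, this holds because its variable sits at its target. For an OR node, a true child is raised. For an AND node, the trailer is raised, and hence so is the leader.

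Suppose that $g$ is not raised and is not a leader sitting with its trailer. Only the usher $\beta_\rho$ and, if $g$ is a leaf, a disabled attractor can be in $\rho$. The usher is enabled and compatible with that attractor. By (E3), the usher is in $\rho$, and therefore it is alone. So $\rho$ is open and offers $g$ the payoff $\eta_g+\eta_{\beta_\rho}$.

If $g$ is the root, then it is enabled and hence idle. Otherwise, $g$ sits in its base with payoff $\eta_g+1$. It is not stuck there: a trailer is not patient, and any other node sitting alone could be joined by the enabled usher of its base. In every case, (E3) is violated. This completes the induction.

Since $c_i=0$, the root is not raised, so it is false. ◁

Let $V=\sum_jc_j2^{r-j}$. If $j$ is the largest index with $c_j=1$, then $\theta_j(c)=V$, and Claim 4.3 gives $f(y^*)\ge V$. This inequality also holds if $V=0$.

Suppose that $y^*$ is not a local optimum. Then $f(\mathrm{next}(y^*))\ge V+1$, so some bit of $c$ is $0$. For the largest $i$ with $c_i=0$, we have $\theta_i(c)=V+1$. By (F2), the targets satisfy $F_i$, contradicting Claim 4.5. Hence $y^*$ is a local optimum. ∎

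## 5 Computation of Stable Partitions

We treat $\lambda=1$ first and then $\lambda\ge2$. In each case, we begin with the tractable problems.

### 5.1 Upper-Bounded Coalition Sizes

The first part of the next proposition is folklore. The second adapts a result of Gairing and Savani (2019) to size bounds.

**Proposition 5.1.** *In symmetric ASHGs, an NS $(1,2)$-partition can be computed in polynomial time, and so can a CNS $(1,\mu)$-partition for every $\mu$.*

*Proof.* For $\mu=2$, repeatedly pair two unmatched agents whose valuation is positive and largest possible. No two remaining agents value each other positively. Each remaining agent was available whenever a pair was formed, so no matched agent prefers them.

For CNS, start from singletons and perform feasible contractual deviations. We maintain that every agent in a nonsingleton coalition values some member of it positively. By symmetry, that member vetoes their departure. So only singletons move, and they move to positive utility, which preserves the invariant. Each move reduces the number of coalitions, so there are fewer than $n$ moves. ∎

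All remaining cases are hard.

**Theorem 5.2.** *Let $\mu\ge3$. Finding an IS (or NS) $(1,\mu)$-partition in a symmetric ASHG is PLS-complete. This holds even if the pairs with nonnegative valuation form a graph of bounded degree and every coalition of four or more agents gives some member negative utility.*

*Proof idea.* A room becomes a coalition consisting of a host and at most two players. The difficulty is to implement control. Under individual stability, an arriving agent never harms anyone and so cannot push another agent out.

We place each player on a ring of six agents with decreasing edge weights. If the player has nothing better to do, the ring splits into three pairs. Otherwise, the pairing shifts by one position and leaves one agent alone, which keeps a place for the player to return to. Two of the three original pairs attract the controlled players. The full proof is in Appendix A.

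### 5.2 Coalitions with Nontrivial Lower Bound

Raising the lower bound from $1$ to $2$ removes the hardness, as long as the number of coalitions is free.

**Proposition 5.3.** *Let $\mu\ge3$. In symmetric ASHGs with $n\ge2$, an NS\* $(2,\mu)$-partition can be computed in polynomial time.*

*Proof.* If $n$ is even, any partition into pairs admits no feasible deviation. If $n$ is odd, consider the partitions that consist of one triple and otherwise of pairs. A feasible deviation moves an agent from the triple to a pair, so it stays within this family and raises social welfare. A member of the family with maximum welfare is therefore NS\*. We find one by trying every triple and computing a maximum-weight perfect matching of the other agents. ∎

This algorithm depends on forming as many coalitions as possible. If their number is given, every nontrivial pair of bounds is hard.

**Theorem 5.4.** *Fix $2\le\lambda<\mu$. Given a symmetric ASHG and an integer $k$ with $k\lambda\le n\le k\mu$, finding an NS\* (or CNS\*) $(\lambda,\mu)$-partition into $k$ coalitions is PLS-complete, even if all valuations are negative. If $\mu=\lambda+1$, then finding an NS\* (or IS\*) such partition is PLS-complete even if all valuations are positive.*

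*Proof idea.* Large valuations force every coalition to consist of one host, $\lambda-2$ padding agents, and one or two guests. Most guests are fillers. A filler leaves a patient player, whose coalition can then be joined. It joins any other lone player, who can then leave. This reproduces the moves of a seating game, and short chains of followers implement control. The full proof is in Appendix B.

Bullinger et al. (2025) compute CIS\* partitions into $k$ coalitions in polynomial time for nonzero valuations. By Theorem 5.4, this cannot be strengthened to IS\* or to CNS\*, even for symmetric games, unless every problem in PLS can be solved in polynomial time.

## 6 Conclusion

Small coalitions do not make stable partitions of symmetric ASHGs easy to find. With only an upper bound, Nash and individual stability pass from polynomial time to PLS-completeness between sizes two and three. With a lower bound of at least two and a prescribed number of coalitions, feasible Nash stability is PLS-complete whenever the two bounds differ.

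Our reductions use exponentially large valuations. Some superpolynomial growth is to be expected, since polynomially bounded integer valuations allow only polynomially many improving moves.

Two cases remain open. The first is fixed $3\le\lambda<\mu$ with a free number of coalitions. There, an algorithm may make almost all coalitions minimal or almost all full, but the matching argument of Proposition 5.3 no longer applies. The second is IS\* with a prescribed number of coalitions, $\lambda\ge2$, and $\mu\ge\lambda+2$.

## Appendix

### A Proof of Theorem 5.2

Take the seating game of Proposition 4.1. We construct a symmetric ASHG in which every IS $(1,\mu)$-partition yields an equilibrium. Since NS implies IS, this proves both statements.

**Construction.** There is a *host* $h_\rho$ for each room $\rho$. For each player $p$, there are six agents $p_1,\dots,p_6$, and we identify $p_1$ with $p$. Assign distinct *ports* $j\in\{3,5\}$ to the players controlled by $p$. Define a weighted graph $G$ with the following edges.

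- For $j\in[6]$, the edge $p_jp_{j+1}$ has weight $(8-j)\eta_p/8$, where $p_7=p_1$. The edge $p_2p_6$ has weight $0$.
- If $q$ has port $j$ of $p$, then $qp_j$ has weight $3\eta_q$ and $qp_{j+1}$ has weight $0$.
- If $p$ is admitted to $\rho$, then $ph_\rho$ has weight $a(p,\rho)$.
- If $p$ and $q$ are compatible, then $pq$ has weight $b(p,q)$.

Adjacent agents value each other at the weight of their edge. All other valuations are $-M$, where $M$ exceeds the total weight of $G$.

The graph $G$ has bounded degree. A player is not adjacent to its controllers. Hence the only triangles meeting $\{p_2,\dots,p_6\}$ are $\{p_1,p_2,p_6\}$ and the port triangles $\{q,p_j,p_{j+1}\}$, and none of them extends to a larger clique. Hosts are pairwise nonadjacent, and no three players form a triangle. So $G$ has no clique of size four. This gives the restrictions stated in the theorem.

Fix an IS $(1,\mu)$-partition. Every coalition is a clique of $G$, because an agent with negative utility would leave to be alone. Conversely, an agent adjacent to all members of another coalition may join it: nobody objects, and the result has at most three members.

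**Claim A.1.** *Each player $p$ is in one of two states.*

- *At rest: $\{p_1,p_2\}$ is a coalition, $p_3$ is with $p_4$, and $p_5$ is with $p_6$.*
- *Shifted: $\{p_2,p_3\}$, $\{p_4,p_5\}$, and $\{p_6\}$ are coalitions, and $p$ has utility at least $\eta_p/4$.*

*Proof.* We use induction on the rank, starting with the lightest player. A player $q$ with port $j$ of $p$ is lighter, so it has positive utility. The only common neighbor of $q$ and $p_{j+1}$ is $p_j$. Hence $q$ is with $p_{j+1}$ only if $p_j$ is there too. Note also that $3\eta_q<\eta_p/8$.

We first show the following for $j\in\{3,4,5\}$:
$$\text{if } p_j \text{ is not with } p_{j-1}\text{, then } p_j \text{ is with } p_{j+1}. \tag{1}$$
Otherwise, the coalition of $p_j$ is $\{p_j\}$, or it is $\{p_j,q\}$ for the player $q$ with port $j$. So $p_{j+1}$ may join it and obtain $(8-j)\eta_p/8$. Its current utility is at most $(7-j)\eta_p/8$ plus the weight of one port edge, which is less.

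Suppose that $p_2$ and $p_3$ are apart. By (1), $p_3$ is with $p_4$. Then $p_5$ is not with $p_4$, so it is with $p_6$. Hence $p_2$ is not with $p_6$. If $p_2$ were alone, $p_3$ would join it. So the coalition of $p_2$ is $\{p_1,p_2\}$, and $p$ is at rest.

Suppose that $p_2$ and $p_3$ are together. Then $p_4$ is not with $p_3$, so by (1) it is with $p_5$. Neither of these two pairs has a common neighbor. The coalition of $p_6$ is therefore $\{p_6\}$ or $\{p_1,p_6\}$. In the latter case, $p_2$ would join it. So $p_6$ is alone. Since $p$ could join $p_6$, its utility is at least $\eta_p/4$. ◁

**The seating.** Declare the players at rest idle. Consider a shifted player $p$, and let $q$ be the heaviest player in its coalition. Then $q$ is shifted too, so it is with no other agent of its own ring. An edge from $q$ to a lighter player weighs at most $2\eta_q/1024$, and two such edges give less than $\eta_q/4$. So the coalition contains a host or a ring agent of a controller of $q$.

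If it contains the host $h_\rho$, declare $p$ seated in $\rho$. Otherwise, the coalition lies in a port triangle. Then $p=q$, and we declare $p$ parked. This defines a seating. The coalition of $h_\rho$ consists of $h_\rho$ and the players seated in $\rho$, and their utilities equal their payoffs.

It remains to check the equilibrium conditions. A parked player is with an agent from the ring of one of its controllers. By Claim A.1, that controller is at rest, so the player is disabled.

An idle player $p$ has utility $7\eta_p/8$, and a seated one has positive utility of at most $2\eta_p$. If a controller of $p$ were at rest, $p$ could join the pair at its port and obtain $3\eta_p$. So idle and seated players are enabled. This proves (E1) and (E2).

Finally, a positive payoff of $p$ is at least $\eta_p>7\eta_p/8$. Thus any move violating (E3) would be a feasible individual deviation. ∎

### B Proof of Theorem 5.4

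Take the seating game of Proposition 4.1. We first replace control by additional players and rooms, now allowing negative values.

**Actors.** For each player $p$, introduce *actors* $p^0=p,p^1,p^2,p^3$ and rooms $H_p^0,\dots,H_p^3$. We call $H_p^j$ the *home* of $p^j$. Assign distinct *ports* $j\in\{1,3\}$ to the players controlled by $p$. We keep all admissions, values, and patience marks of the seating game, and add the following admissions and compatible pairs.

- We set $a(p^0,H_p^0)=\eta_p/4$, and $a(p^j,H_p^j)=0$ for $j\in[3]$. The actor $p^j$ is patient at home if and only if $j\le2$.
- For $j\in[3]$, we set $a(p^j,H_p^{j-1})=-\eta_p/4^j$ and $b(p^j,p^{j-1})=2\eta_p/4^j$. The actor $p^j$ is not patient in $H_p^{j-1}$.
- If $q$ has port $j$ of $p$, we set $a(q,H_p^j)=3\eta_q$ and $b(q,p^j)=-4\eta_q$. The actor $q$ is patient in $H_p^j$.

Call all rooms defined so far *real*. Let $R$ be their number, and let $A$ be the number of actors. Let $K$ be the largest absolute value of $a$ and $b$, and put $M=2K+2$.

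We will also add *spare* rooms, in which every actor has seat value $-M$ and is not patient. We set $a=-3M$ for a real room to which the actor is not admitted, and $b=-3M$ for incompatible actors.

**Construction.** Let $s=R+A+1$. For each actor $z$, create at least $s+2R+A+1$ *fillers of type $z$*. Actors and fillers are *guests*. Choose the number of fillers so that the number of guests is $2k-s$ for an integer $k$. Then $k>s>R$.

Add $k-R$ spare rooms, one *host* for each of the $k$ rooms, and $(\lambda-2)k$ *padding agents*. In total, there are $n=(\lambda+1)k-s$ agents. Define a symmetric function $w$ as follows.

- Between an actor $z$ and the host of a room $\rho$, it is $a(z,\rho)$. Between two actors, it is $b$.
- Between $z$ and a filler of type $z$, it is $1/2$.
- Between a filler of type $z$ and the host of a real room $\rho$, it is $-3/4$ if $z$ is patient in $\rho$, and $-1/4$ otherwise.
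- It is $0$ for all other pairs.

Let $B=12nM$. Writing $\mathbf 1[\cdot]$ for an indicator, the valuations are
$$v(x,y)=-B^3-B^2\,\mathbf 1[\text{both or neither of } x,y \text{ are padding agents}]-B\,\mathbf 1[x,y\text{ are both hosts or both guests}]+w(x,y).$$
They are all negative, so NS\* and CNS\* coincide. Multiplying by $4$ makes them integers. Since $|w|\le3M$, the sign of a deviator's gain is determined by the first of the four terms whose total changes.

Fix an NS\* $(\lambda,\mu)$-partition into $k$ coalitions.

**Claim B.1.** *Every coalition consists of $\lambda-2$ padding agents, one host, and one or two guests. Exactly $s$ coalitions have one guest.*

*Proof.* If $|C|\ge|D|+2$, moving from $C$ to $D$ is feasible and improves the first term. So all sizes differ by at most one. Hence there are $s$ *small* coalitions of size $\lambda$ and $k-s$ *large* ones of size $\lambda+1$, and both kinds occur.

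Let $\pi(C)$ count the padding agents in $C$. Take a large coalition $C$ and a small coalition $D$. No padding agent can improve the second term by moving from $C$ to $D$, so $\pi(C)\le\pi(D)+1$. The same holds for the other agents, so $\lambda+1-\pi(C)\le\lambda-\pi(D)+1$. Thus
$$\pi(D)\le\pi(C)\le\pi(D)+1.$$
As this holds for all such $C$ and $D$, any two values of $\pi$ differ by at most one. Their average is the integer $\lambda-2$, so all of them equal $\lambda-2$.

A host or guest moving from a large to a small coalition now leaves the first two terms unchanged. The same argument, applied to the third term, shows that every coalition has exactly one host. ◁

We identify each coalition with the room of its host. A guest in a large room can move to any small room, and only the term $w$ changes. We call its total the *$w$-utility*.

By the choice of $s$, some small spare room has a filler as its guest. Call this room the *exit*. By the choice of the number of fillers, some filler of each type shares a spare room with another filler. That filler has $w$-utility $0$ and is free to move.

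We use the words *payoff*, *stuck*, and *open* as in Section 4, ignoring the fillers.

**Claim B.2.** *No actor that is not stuck can raise its payoff by moving to an open real room. Moreover, no actor is in a real room to which it is not admitted, or with an incompatible actor.*

*Proof.* Every open real room is small. Otherwise, it would contain a filler with $w$-utility at most $-1/4$, who would move to the exit.

Every actor $z$ that is not stuck is in a large room. Otherwise, a filler of type $z$ would join it and obtain $w$-utility at least $1/4$.

Payoffs are integers, and an actor's $w$-utility exceeds its payoff by $0$ or $1/2$. This proves the first statement. An actor violating the second statement is not stuck and has payoff at most $-3M+K$, so it would move to the exit. ◁

**Claim B.3.** *For every player $p$ and every $j\in\{0,1,2,3\}$, the following hold.*

1. *The actor $p^j$ is not stuck at home. If it is elsewhere, then its home is open.*
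2. *If $j\le2$, then $p^{j+1}$ is in $H_p^j$ if and only if $p^j$ is.*
3. *A player with port $j$ of $p$ is not in $H_p^j$ together with $p^j$.*

*Proof.* We use induction on the rank of $p$, starting with the lightest player, and for each $p$ on decreasing $j$. Apart from $p^j$, the room $H_p^j$ admits only $p^{j+1}$ and the player $q$ with port $j$, when these exist. Both satisfy statement 1 by induction.

If $q$ were in $H_p^j$ with $p^j$, it would have payoff $-\eta_q$ and would go home. This proves statement 3.

If $p^{j+1}$ were in $H_p^j$ without $p^j$, it would have payoff at most $-\eta_p/64$ and would not be stuck. Its home offers at least $-\eta_p/256$, so it would move. Hence, if $p^j$ is elsewhere, $H_p^j$ contains no actor other than $q$ and is open.

Finally, suppose that $j\le2$ and that $p^j$ is at home without $p^{j+1}$. Then $H_p^j$ is open and offers $p^{j+1}$ the payoff $\eta_p/4^{j+1}$. That actor is at home or in a spare room, is not stuck, and has at most half this payoff. So it would move. This proves statement 2. Since $p^3$ is not patient at home, it also completes statement 1. ◁

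**The seating.** No actor is in a spare room. Its payoff there would be at most $-M+K<-K$, while its home is open and offers at least $-K$. By statement 2, it follows that $p^{j+1}$ is at home if and only if $p^j$ is not.

Declare a player idle if it is at home, parked if it is in the room of one of its ports, and seated in its current room otherwise. By Claim B.2, this is a seating.

If $p$ is not idle, then $p^1$ and $p^3$ are at home, and by statement 3 no player is parked at a port of $p$. So parked players are disabled.

If $p$ is idle, then $p^1$ and $p^3$ are away and $p^2$ is at home. For a player $q$ controlled by $p$, the room of its port then contains no other actor and offers it $3\eta_q$. This exceeds both its payoff $3\eta_q/4$ at home and every payoff in an original room. So players that are idle, or seated and not stuck, are enabled.

A seated player that is not stuck has positive payoff, since it could go home. This completes (E1) and (E2). Condition (E3) follows from Claim B.2, because a positive payoff of $q$ in an original room is at least $\eta_q>3\eta_q/4$.

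The seating is thus an equilibrium, and Proposition 4.1 proves the first part of the theorem.

If $\mu=\lambda+1$, replace the term $-B^3$ by $+B^3$. A feasible deviation leaves the deviator's number of partners unchanged, so the NS\* partitions stay the same. All valuations are now positive, so NS\* and IS\* coincide. ∎
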